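\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\DQ}{\mathbb{DQ}}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Arank}{Arank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\begin{document}
\begin{frontmatter}

\title{Spectral Norm Eckart--Young Theorems for Partitioned Matrices and Dual Quaternion Matrix Triplets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The restricted SVD and the product-product SVD of a matrix triplet are tools for low rank approximation. Over the dual quaternions, we show that the singular values of $\bs{ABC}$ do not determine the minimum of $\|\bs A(\bs B-\bs X)\bs C\|_2$ subject to $\rank(\bs X)\le r$, and we give an exact formula for this minimum for every triplet and every $r$. The formula comes from an extension of the Eckart--Young theorem for real, complex and quaternion matrices: the spectral norm distance from a $2\times2$ block matrix $M$ to the matrices of rank at most $r$ that retain its block $M_{22}$ is
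\[
\sup_{0<\gamma\le1}\sigma_{r+1}\begin{pmatrix}\gamma M_{11}&M_{12}\\ M_{21}&\gamma^{-1}M_{22}\end{pmatrix}.
\]
We then classify all fixed patterns of blocks that may be perturbed, with the block sizes and $r$ as part of the input. If the pattern has at most two distinct nonzero rows and at most two distinct nonzero columns, the spectral norm distance has a formula of this kind and can be compared with a rational threshold in polynomial time. For every other pattern, the comparison is NP-hard. The triplet problem likewise becomes NP-hard when $\epsilon^2=0$ is replaced by $\epsilon^k=0$ with $k\ge3$. Two examples illustrate the formulas.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Dual quaternions describe a rotation and a translation by one algebraic object, and their matrices are used in kinematics, calibration and formation control. Qi and Luo \cite{QL} established the singular value decomposition (SVD) of these matrices, and Ling, He and Qi \cite{LHQ} studied their unweighted low rank approximation. Recently, Ling, Ma and Wei \cite{LMW} carried the restricted SVD (RSVD) and the product-product SVD (PPSVD) over to dual quaternion matrix triplets. As in Zha's work on real triplets \cite{ZhaP}, their PPSVD is motivated by the problem
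\begin{equation}\label{eq:P}
\min_{\rank(\bs X)\le r}\|\bs A(\bs B-\bs X)\bs C\|,
\end{equation}
which they pose in the Frobenius norm and propose to treat through the SVD of $\bs{ABC}$. Over a field this is sufficient. Over the dual quaternions it is not, because a truncated SVD of $\bs{ABC}$ need not have the form $\bs{AXC}$. We shall see that \eqref{eq:P} leads instead to a problem on ordinary matrices: lower the rank by the smallest perturbation that leaves one submatrix unchanged.

Rank reduction by perturbing only some blocks has a long history. The theorem of Eckart, Young and Mirsky \cite{EY,Mirsky} covers the case in which every entry may change. Golub, Hoffman and Stewart \cite{GHS} kept some columns fixed. Demmel \cite{Demmel} considered a matrix partitioned into four blocks and solved the problem in which one submatrix is perturbed; see also Watson \cite{Watson}. The RSVD of Zha \cite{ZhaR} and of De Moor and Golub \cite{DG} handles perturbations $BDC$ with $D$ unstructured, and so contains all these cases. Sou and Rantzer \cite{SR} treated a related problem in the spectral norm. Recent accounts of solvable nearness problems are given in \cite{NP,WLL}.

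Less is known when the perturbed positions do not form a submatrix. If a nonsingular matrix is only to be made singular, the distance is the reciprocal of a structured singular value. Doyle \cite{Doyle} proved a scaling formula for it for up to three full complex diagonal blocks, and Prajapati and Sharma \cite{PS} applied structured singular values to partial perturbations of a $2\times2$ block matrix. The NP-hardness results of \cite{BYDM,TO} use an unbounded number of blocks. For a general target rank, Kubjas, Sodomaco and Tsigaridas \cite{KST} studied the critical points of the Frobenius distance under zero constraints, and Aspeel, Bako and Ozay \cite{ABO} gave an algorithm, not always optimal, for block triangular matrices. Closest in form to our formulas is the theorem of Bernhardsson, Rantzer and Qiu \cite{BRQ} on real perturbations of a complex matrix. We borrow from it the strategy of turning rank reduction into inequalities between forms on a subspace.

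We are not aware of an exact solution, valid for every $r$, for any block pattern beyond those covered by the RSVD. This paper proves the following results in the spectral norm.
\begin{enumerate}
\item For real, complex and quaternion matrices, the two remaining types of $2\times2$ pattern, with one fixed block or two opposite fixed blocks, are solved for every $r$ by a supremum over one real parameter (Theorems~\ref{thm:triplet} and~\ref{thm:block}).
\item Up to repeated and zero rows and columns, these patterns and the classical ones are the only tractable ones unless $\mathrm P=\mathrm{NP}$. Every other fixed pattern is NP-hard when the block sizes and $r$ belong to the input (Theorem~\ref{thm:dich}). This includes three diagonal blocks, in contrast with Doyle's theorem.
\item Problem \eqref{eq:P} is solved for every dual quaternion triplet and every $r$ (Theorem~\ref{thm:dual}). Its analogue with $\epsilon^k=0$ is NP-hard for each $k\ge3$ (Theorem~\ref{thm:higher}).
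\end{enumerate}

The rest of the paper is arranged in the following way. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:pair} contains the tools on Hermitian pairs. Sections~\ref{sec:res} and~\ref{sec:dual} prove the main results. Two examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:con} gives conclusions.

\section{Quaternion and dual quaternion matrices}\label{sec:pre}

As in \cite{LMW}, $\mathbb Q$ denotes the quaternions and $\DQ$ the dual quaternions. Throughout, $\F$ is one of $\mathbb R,\mathbb C,\mathbb Q$, and scalars multiply vectors from the right. A matrix over $\F$ is \emph{rational} if all real components of its entries are rational. Complexity statements refer to rational input and to the Turing model. We write $\|x\|$ for the Euclidean norm of a vector, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, continued by zeros, and $\|\cdot\|_2=\sigma_1$. A \emph{contraction} is a matrix with $\|\cdot\|_2\le1$. The minimum of the empty set is $+\infty$.

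A dual quaternion matrix is $\bs N=N_{st}+N_{in}\epsilon$, where $N_{st},N_{in}$ are quaternion matrices, $\epsilon$ is central and $\epsilon^2=0$. It is \emph{appreciable} if $N_{st}\ne0$, and \emph{infinitesimal} otherwise. Dual numbers are ordered lexicographically, standard part first.

\begin{lemma}[DQSVD, \cite{QL}]\label{lem:svd}
Every $\bs N\in\DQ^{m\times n}$ has a factorization $\bs N=\bs U\mathsf\Sigma\bs V^*$ with $\bs U,\bs V$ unitary and $\mathsf\Sigma$ rectangular diagonal. The diagonal entries are uniquely determined dual numbers $\sigma_1(\bs N)\ge\sigma_2(\bs N)\ge\cdots\ge0$.
\end{lemma}

The numbers of nonzero and of appreciable singular values are $\rank(\bs N)$ and $\Arank(\bs N)=\rank(N_{st})$. The norm $\|\bs N\|_2=\sigma_1(\bs N)$ is appreciable when $\bs N$ is, and $\|E\epsilon\|_2=\|E\|_2\,\epsilon$ for a quaternion matrix $E$. We write $\bs U_j\mathsf\Sigma_j\bs V_j^*$ for the DQSVD truncated after $j$ terms. The next facts are standard (compare \cite{LHQ}), and we include short proofs.

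\begin{lemma}\label{lem:rank}
Let $a=\Arank(\bs N)$, and let $P,Q$ be the orthogonal projectors onto $\ker N_{st}^*$ and $\ker N_{st}$.
\begin{enumerate}
\item[(i)] $\rank(\bs N)$ is the least inner dimension of a factorization $\bs N=\bs{LR}$. In particular, rank is subadditive and does not increase under multiplication.
\item[(ii)] $\rank(\bs N)=a+\rank(PN_{in}Q)$, and $\bs N=\bs U_a\mathsf\Sigma_a\bs V_a^*+PN_{in}Q\epsilon$.
\item[(iii)] If $\rank(\bs Y)\le r$, then $\|\bs N-\bs Y\|_2\ge\sigma_{r+1}(\bs N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The quaternion vectors $y$ with $y\epsilon\in\range(\bs N)$ form the space $\range(N_{st})+N_{in}\ker N_{st}$, of dimension $a+\rank(PN_{in}Q)$. By Lemma~\ref{lem:svd}, this dimension is also $\rank(\bs N)$. Hence right multiplication cannot increase the rank, and by conjugate transposition neither can left multiplication. Together with the truncated DQSVD, this proves (i) and the first part of (ii).

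By Lemma~\ref{lem:svd}, $\bs N-\bs U_a\mathsf\Sigma_a\bs V_a^*=M\epsilon$ with $PMQ=M$. Both $P\bs U_a$ and $\bs V_a^*Q$ are infinitesimal, so $M\epsilon=P\bs NQ=PN_{in}Q\epsilon$.

For (iii), write $\bs N(t)=N_{st}+tN_{in}$ for small real $t>0$. This substitution respects products up to $O(t^2)$. Thus $\sigma_j(\bs N(t))=\sigma_j(\bs N)(t)+O(t^2)$, and $\bs Y(t)$ is within $O(t^2)$ of a matrix of rank at most $r$. The quaternion Eckart--Young theorem gives $\|\bs N(t)-\bs Y(t)\|_2\ge\sigma_{r+1}(\bs N(t))-O(t^2)$. Comparing the two expansions proves (iii).
\end{proof}

\section{Common nonnegative subspaces of a Hermitian matrix pair}\label{sec:pair}

For a Hermitian matrix or form $H$ over $\F$, let $\nu(H)$ be its number of negative eigenvalues. This is the largest dimension of a subspace on which $H$ is negative definite, and the least codimension of a subspace on which $H$ is nonnegative. The function $\nu$ is lower semicontinuous.

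The following lemma belongs to a classical circle of ideas. For one-dimensional subspaces it is a form of Yuan's lemma \cite{Yuan}. Related statements in higher dimension are the Amer--Brumer theorem on common isotropic subspaces \cite{Amer,Brumer} and the results on Hermitian--symmetric pairs in \cite{BRQ}. We give a direct proof that works for all three choices of $\F$.

\begin{lemma}\label{lem:pair}
Let $H_0,H_1\in\F^{N\times N}$ be Hermitian, let $H_t=(1-t)H_0+tH_1$, and let $k$ be an integer. Then $H_0$ and $H_1$ are both nonnegative on some subspace of codimension at most $k$ if and only if $\nu(H_t)\le k$ for all $0<t<1$.
\end{lemma}

\begin{proof}
Necessity is clear. For sufficiency we use induction on $N$. We may assume $0<k<N$, since the other cases are trivial. By semicontinuity, $\nu(H_t)\le k$ on $[0,1]$.

Let $s\ge0$ be the minimum over $[0,1]$ of the $(k+1)$-st smallest eigenvalue of $H_t$, attained at $t_0$. A subspace that works for $H_0-sI$ and $H_1-sI$ also works for $H_0$ and $H_1$, so we may assume $s=0$. Then $\mathcal K=\ker H_{t_0}$ is nonzero and
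\[
\nu(H_{t_0})+\dim\mathcal K\ge k+1 .
\]

Put $H'=H_1-H_0$. Suppose that $H'$ is negative definite on $\mathcal K$. Then, for small $\delta>0$, the matrix $H_{t_0}+\delta H'$ is negative definite on the sum of $\mathcal K$ and the negative eigenspaces of $H_{t_0}$. This sum has dimension at least $k+1$, which forces $t_0=1$. In the same way, if $H'$ is positive definite on $\mathcal K$, then $t_0=0$. If $H'$ is not definite on $\mathcal K$, then $x^*H'x=0$ for some nonzero $x\in\mathcal K$. After exchanging $H_0$ and $H_1$ if necessary, we therefore have a nonzero $x\in\mathcal K$ of one of two kinds.

Case 1: $H_0x=0$, and either $x^*H_1x>0$ or $H_1x=0$. Then $x\F$ has a complement $\mathcal V$ that is orthogonal to it for both forms. The restrictions to $\mathcal V$ satisfy the hypothesis. By induction they have a common nonnegative subspace $\mathcal S'$ of dimension at least $N-1-k$, and $\mathcal S'\oplus x\F$ is the required subspace.

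Case 2: $f=H'x\ne0$ and $x^*f=0$. Let $\mathcal V=\{x,f\}^\perp$, of dimension $N-2$. Since $H_tx=(t-t_0)f$, the vector $x$ is $H_t$-orthogonal to itself and to $\mathcal V$ for every $t$.

Fix $t\in[0,1]$ with $t\ne t_0$, and let $H_t$ be negative definite on $\mathcal N\subseteq\mathcal V$. Choose $f'\in f+\mathcal N$ that is $H_t$-orthogonal to $\mathcal N$. Then $f'^*H_tx=(t-t_0)\|f\|^2\ne0$. For a suitable real $\alpha$, the form $H_t$ is therefore negative at $f'+x\alpha$, and this vector is $H_t$-orthogonal to $\mathcal N$. Hence $\dim\mathcal N\le k-1$.

It follows that $\nu(H_t|_{\mathcal V})\le k-1$ for $t\ne t_0$, and by semicontinuity also for $t=t_0$. Induction gives a common nonnegative subspace $\mathcal S'\subseteq\mathcal V$ of dimension at least $(N-2)-(k-1)$. Again $\mathcal S'\oplus x\F$ is the required subspace.
\end{proof}

\begin{remark}\label{rem:poly}
Let $H(t)$ be a rational Hermitian matrix polynomial of degree at most two. The maximum of $\nu(H(t))$ on $[0,1]$ can be computed in polynomial time. Indeed, pass to the real representation, which multiplies $\nu$ by $\dim_{\mathbb R}\F$, and write $\det(\lambda I-H(t))=\sum_jc_j(t)\lambda^j$. Let $j$ be minimal with $c_j\not\equiv0$. Off the zeros of $c_j$ the nullity is constant, so $\nu$ is locally constant. By semicontinuity, it suffices to isolate these zeros and to compute the inertia at one rational point of each remaining interval.
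\end{remark}

We also need an interpolation lemma. Part (i) is Douglas' lemma \cite{Douglas}, and part (ii) is the two-step case of interpolation in nest algebras \cite{KMT}.

\begin{lemma}\label{lem:interp}
Let $X=\binom{X_1}{X_2}$ and $Y=\binom{Y_1}{Y_2}$ be matrices over $\F$ with the same number of columns.
\begin{enumerate}
\item[(i)] There is a contraction $D$ with $DX=Y$ if and only if $Y^*Y\preceq X^*X$.
\item[(ii)] There is such a contraction with $D_{22}=0$ if and only if $Y^*Y\preceq X^*X$ and $Y_2^*Y_2\preceq X_1^*X_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Necessity is clear in both parts. For (i), map $Xz$ to $Yz$ and $\range(X)^\perp$ to zero. For (ii), put $W=(X_1^*X_1-Y_2^*Y_2)^{1/2}$, so that $Y_1^*Y_1\preceq W^*W+X_2^*X_2$. By (i), there are contractions $\binom{K_1}{K_2}$ and $(J_1,J_2)$ with $K_1X_1=W$, $K_2X_1=Y_2$ and $J_1W+J_2X_2=Y_1$. Then
\[
D=\begin{pmatrix}J_1&0&J_2\\0&I&0\end{pmatrix}
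\begin{pmatrix}K_1&0\\K_2&0\\0&I\end{pmatrix}
=\begin{pmatrix}J_1K_1&J_2\\K_2&0\end{pmatrix}
\]
is a product of contractions, and $DX=Y$.
\end{proof}

\section{Restricted rank reduction with fixed blocks}\label{sec:res}

Following Zha \cite{ZhaR}, the restricted singular values of a triplet $A\in\F^{m\times n}$, $B\in\F^{m\times p}$, $C\in\F^{q\times n}$ are defined by
\[
\sigma_{r+1}(A,B,C)=\min\{\|D\|_2:\rank(A-BDC)\le r\},\qquad r\ge0.
\]
These are the numbers displayed by the RSVD. For nonsingular $B$ and $C$ they are the singular values of $B^{-1}AC^{-1}$. We show that a one-parameter family of them solves the problem in which blocks of $D$ must vanish.

\begin{theorem}\label{thm:triplet}
Partition $B=(B_1,B_2)$ and $C=\binom{C_1}{C_2}$, and partition $D$ conformally. Put $B_\gamma=(\gamma^{-1}B_1,B_2)$ and $C_\gamma=\binom{C_1}{\gamma C_2}$. For every $r\ge0$, the following equalities hold in $[0,+\infty]$:
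\begin{subequations}
\begin{align}
\min_{\substack{\rank(A-BDC)\le r\\ D_{22}=0}}\|D\|_2&=\sup_{0<\gamma\le1}\sigma_{r+1}(A,B_\gamma,C_\gamma),\label{eq:one}\\
\min_{\substack{\rank(A-BDC)\le r\\ D_{11}=0,\ D_{22}=0}}\|D\|_2&=\sup_{\gamma>0}\ \sigma_{r+1}(A,B_\gamma,C_\gamma).\label{eq:two}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
We may assume $r<n$, since otherwise both sides vanish. The feasible sets are closed, so the minima are attained when they are finite. Fix a real $\tau\ge0$. On the space
\[
\mathcal W=\{(x,y)\in\F^n\times\F^p:Ax=By\},\qquad y=\tbinom{y_1}{y_2},
\]
consider the Hermitian forms
\[
h_1=\tau^2\|C_1x\|^2-\|y_2\|^2,\qquad h_2=\tau^2\|C_2x\|^2-\|y_1\|^2 .
\]

The pairs in $\mathcal W$ with $y=DCx$ form a space isomorphic to $\ker(A-BDC)$. Hence $\rank(A-BDC)\le r$ if and only if $y=DCx$ on some subspace $\mathcal S\subseteq\mathcal W$ of dimension $n-r$. Apply Lemma~\ref{lem:interp} to the values of $\tau Cx$ and $y$ on a basis of $\mathcal S$. We obtain three equivalences.
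\begin{itemize}
\item The left side of \eqref{eq:one} is at most $\tau$ if and only if $h_1$ and $h_1+h_2$ are nonnegative on a common subspace of dimension $n-r$.
\item The left side of \eqref{eq:two} is at most $\tau$ if and only if the same holds for $h_1$ and $h_2$. Here we use $\|D\|_2=\max\{\|D_{12}\|_2,\|D_{21}\|_2\}$.
\item $\sigma_{r+1}(A,B_\gamma,C_\gamma)\le\tau$ if and only if $h_1+\gamma^2h_2$ is nonnegative on a subspace of dimension $n-r$. Here we use $By=B_\gamma\binom{\gamma y_1}{y_2}$.
\end{itemize}
The last condition says that $\nu(h_1+\gamma^2h_2)\le k$, where $k=\dim\mathcal W-(n-r)$. Now apply Lemma~\ref{lem:pair} to the pairs $(h_1,h_1+h_2)$ and $(h_1,h_2)$. In each of \eqref{eq:one} and \eqref{eq:two}, the left side is at most $\tau$ exactly when the right side is. Since $\tau$ is arbitrary, the theorem follows.
\end{proof}

Taking identity matrices for $B$ and $C$ gives the following extension of the Eckart--Young theorem.

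\begin{theorem}\label{thm:block}
For every $2\times2$ block matrix $M$ over $\F$ and every $r\ge0$,
\[
\min_{\substack{\rank(X)\le r\\ X_{22}=M_{22}}}\|M-X\|_2
=\sup_{0<\gamma\le1}\sigma_{r+1}\begin{pmatrix}\gamma M_{11}&M_{12}\\ M_{21}&\gamma^{-1}M_{22}\end{pmatrix}.
\]
If $X_{11}=M_{11}$ is required as well, the same formula holds with the supremum taken over all $\gamma>0$.
\end{theorem}

We turn to arbitrary partitions. A \emph{pattern} is a $0$--$1$ matrix $\Pi$. Let $M$ be partitioned into blocks indexed by the entries of $\Pi$. The block sizes are arbitrary and may be zero. Define
\[
\delta_r^\Pi(M)=\min\{\|\Delta\|_2:\ \rank(M-\Delta)\le r,\ \ \Delta_{ij}=0\text{ whenever }\Pi_{ij}=0\}.
\]

\begin{theorem}[Dichotomy]\label{thm:dich}
Fix $\F$ and a pattern $\Pi$. The input consists of a rational matrix $M\in\F^{m\times n}$, its block sizes, and $r$.
\begin{enumerate}
\item[(i)] Suppose that $\Pi$ has at most two distinct nonzero rows and at most two distinct nonzero columns. Then $\delta_r^\Pi(M)$ is given by \eqref{eq:one} or \eqref{eq:two}, where $A=M$ and $B,C$ consist of columns and rows of identity matrices. For a rational threshold $\tau$, one can decide in polynomial time whether $\delta_r^\Pi(M)\le\tau$.
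\item[(ii)] For every other $\Pi$, it is NP-hard to distinguish $\delta_r^\Pi(M)\le1$ from $\delta_r^\Pi(M)>1+n^{-c}$, where $c$ is an absolute constant. For the full lower triangular $3\times3$ pattern, this remains true when $M$ itself is block lower triangular.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), delete the zero rows and columns of $\Pi$ and merge the equal ones. Up to permutations, the result is empty, or $(1)$, or
$\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, or
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
Let $B_1,B_2$ select the merged groups of rows of $M$, and let $C_1,C_2$ select the merged groups of columns. Missing groups give empty matrices. The admissible perturbations are the matrices $\Delta=BDC$ with $D$ as in Theorem~\ref{thm:triplet}, and $\|\Delta\|_2=\|D\|_2$. By the proof of that theorem, the comparison with $\tau$ is a bound on $\nu$ along a segment of rational forms. Remark~\ref{rem:poly} decides it.

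The proof of (ii) has five steps.

\medskip
Step 1. \emph{Two basic patterns.} Conjugate transposition of $M$ transposes the pattern and preserves the distance. So we may suppose that $\Pi$ has three distinct nonzero rows, with supports $R_1,R_2,R_3$ in order of nondecreasing size. None of these supports is contained in an earlier one.

If $R_3\not\subseteq R_1\cup R_2$, choose one column from each of $R_1$, $R_2\setminus R_1$ and $R_3\setminus(R_1\cup R_2)$. Otherwise choose one from $R_3\setminus R_2\subseteq R_1$ and one from $R_3\setminus R_1\subseteq R_2$. We obtain as a submatrix, respectively, a pattern $\Pi_1$ or the transpose of $\Pi_2$, where
\[
\Pi_1=\begin{pmatrix}1&0&0\\ \ast&1&0\\ \ast&\ast&1\end{pmatrix},\qquad
\Pi_2=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},
\]
and each $\ast$ is $0$ or $1$. The other block rows and columns of $M$ can be taken empty. It therefore suffices to treat $\Pi_1$ and $\Pi_2$.

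\medskip
Step 2. \emph{A hard linear system.} We reduce from one-in-three satisfiability without negations, which is NP-complete \cite[problem LO4]{GJ}. It asks for signs $\theta_i=\pm1$ satisfying a set of equations $\theta_i+\theta_j+\theta_l=-1$.

For every variable $\theta_i$ and every standard imaginary unit $\mathbf q$ of $\F$ (there are zero, one or three), add a variable $\theta_{i,\mathbf q}$ and the equation $5\theta_{i,\mathbf q}-3\theta_i=4\mathbf q$. Write the whole system as $L\theta=b$, with $d\ge3$ unknowns and at most $d^3+d$ equations. Call $\theta\in\F^d$ \emph{unimodular} if all its entries have modulus one. A satisfiable instance has a unimodular solution. Conversely,
\begin{equation}\label{eq:gap}
\theta\text{ unimodular},\ \ \|L\theta-b\|\le\tfrac18\quad\Longrightarrow\quad\text{the instance is satisfiable}.
\end{equation}
Indeed, $|3\theta_i+4\mathbf q|$ is then within $\frac18$ of $5$, and its square is $25+24\operatorname{Re}(\mathbf q^*\theta_i)$. So each imaginary component of an original variable $\theta_i$ is at most $\frac1{16}$ in modulus, and $\theta_i$ is within $\frac14$ of a sign. These signs satisfy each original equation up to an integer error of modulus at most $\frac78$, hence exactly.

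\medskip
Step 3. \emph{The matrices.} Let $e\in\F^d$ be the vector of ones, and put
\[
T=\diag(2,3,\dots,d+1),\qquad \lambda=\|(L,b)\|_F^2,\qquad\omega=(2d+1)\lambda .
\]
For $z=(u,v,w)\in\F^d\times\F^d\times\F$, define the Hermitian form
\begin{equation}\label{eq:Gamma}
\Gamma(z)=\omega^2|w|^2+\lambda(\|v\|^2-\|u\|^2)+2\lambda\|u-ew\|^2-\|Lv-bw\|^2 .
\end{equation}
We have $\|Lv-bw\|^2\le\lambda(\|v\|^2+|w|^2)$ and $\|u\|^2\le2\|u-ew\|^2+2d|w|^2$. Hence $\Gamma(z)\ge(\omega^2-\omega)|w|^2\ge0$.

A rational matrix $G$ with $\Gamma(z)=\|Gz\|^2$ can be computed in polynomial time. To do so, diagonalize $\Gamma$ by symmetric Gaussian elimination and write each pivot $\alpha/\beta$ as $\alpha\beta/\beta^2$. The binary expansion of the integer $\alpha\beta$ expresses it as a sum of polynomially many integer squares.

Let $K=d^{\,c}$, where the integer $c$ will be chosen at the end. We define $M$ by its action $x=(x_1,x_2,x_3)\mapsto y=Mx$. The first block is written $x_1=(u,v,\omega w)$, so $z$ is a linear function of $x_1$. The blocks $x_2$ and $x_3$ have the sizes of $Tv$ and $Gz$. For $\Pi_1$, put
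\begin{equation}\label{eq:M1}
y_1=\begin{pmatrix}v\\v\\\omega w\end{pmatrix},\quad
y_2=\begin{pmatrix}Tu\\K(x_2-Tv)\end{pmatrix},\quad
y_3=\begin{pmatrix}\omega w\\K(x_3-Gz)\end{pmatrix}.
\end{equation}
This $M$ is block lower triangular. For $\Pi_2$, put
\begin{equation}\label{eq:M2}
y_1=\begin{pmatrix}v\\v\\Gz\end{pmatrix},\qquad
y_2=\begin{pmatrix}Tu\\\omega w\\K(x_2-Tv)\\K(x_3-Gz)\end{pmatrix}.
\end{equation}
In both cases let $r=n-(d+1)$, where $n$ is the number of columns of $M$.

\medskip
Step 4. \emph{A satisfiable instance gives distance at most one.} Let $L\theta=b$ with $\theta$ unimodular, and let $\Theta=\diag(\theta)$. Consider the subspace of all $x$ with
\[
v=\Theta u,\qquad x_2=Tv,\qquad x_3=Gz .
\]
It has dimension $d+1$. It suffices to find an admissible contraction that agrees with $M$ on it. On this subspace, $\|v\|=\|u\|$ and $\|Tv\|=\|Tu\|$. Moreover $Lv-bw=L\Theta(u-ew)$, so \eqref{eq:Gamma} gives $\|Gz\|\ge\omega|w|$.

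For \eqref{eq:M1}, it follows that $\|y_i\|\le\|x_i\|$ for $i=1,2,3$. Lemma~\ref{lem:interp}(i) then gives a block diagonal contraction.

For \eqref{eq:M2}, Lemma~\ref{lem:interp} gives three contractions that act on the subspace by
\[
(u,v)\mapsto(v,v),\qquad x_2\mapsto Tu,\qquad (x_3,\omega w)\mapsto(Gz,\omega w).
\]
By part (ii) of that lemma and $\omega|w|\le\|x_3\|$, the third one can be chosen so that its output $\omega w$ depends only on the input $x_3$. The three maps use disjoint inputs and disjoint outputs. Their direct sum, completed by zero rows, is a contraction in which $y_1$ does not depend on $x_2$ and $y_2$ does not depend on $x_1$. It is thus admissible for $\Pi_2$.

\medskip
Step 5. \emph{Distance at most $1+1/K$ implies satisfiability.} Write $O^*(\xi)$ for a quantity of norm at most $d^{\,c_0}\xi$, where $c_0$ is an absolute constant that does not depend on $c$. Thus $T,G,\omega=O^*(1)$.

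Let $\Delta$ be admissible with $\|\Delta\|_2\le1+1/K$, and let $Mx=\Delta x$ on a subspace of dimension $d+1$. On this subspace $\|Mx\|\le2\|x\|$, and the rows containing $K$ give
\begin{equation}\label{eq:near}
\|x-(x_1,Tv,Gz)\|\le2\|x\|/K .
\end{equation}
For $K\ge4$ we get $\|x\|=O^*(\|z\|)$. Hence the corresponding vectors $z$ form a space $\mathcal S$ of dimension $d+1$.

Write $\alpha\lesssim\beta$ if $\alpha\le\beta+\eta\|z\|^2$ on $\mathcal S$, where $\eta=d^{\,c_1}/K$ and $c_1$ is a sufficiently large absolute constant. We take $c>c_1$, so that $\eta\le\frac12$. For $\Pi_1$, the zero blocks of $\Delta$ give
\[
\|y_1\|^2\lesssim\|x_1\|^2,\qquad \|(y_1,y_2)\|^2\lesssim\|(x_1,x_2)\|^2,\qquad\|y\|^2\lesssim\|x\|^2 .
\]
For $\Pi_2$, they give
\[
\|y_1\|^2\lesssim\|(x_1,x_3)\|^2,\qquad\|y\|^2\lesssim\|x\|^2,\qquad\|y_2\|^2\lesssim\|(x_2,x_3)\|^2 .
\]
Discard the rows containing $K$ on the left, and use \eqref{eq:near} on the right. In both cases the three inequalities imply, in this order,
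\begin{subequations}
\begin{align}
\|v\|^2&\lesssim\|u\|^2+\omega^2|w|^2,\label{eq:a}\\
u^*\Lambda u&\lesssim v^*\Lambda v,\label{eq:b}\\
\omega^2|w|^2+u^*\Lambda'u&\lesssim\Gamma(z)+v^*\Lambda'v.\label{eq:c}
\end{align}
\end{subequations}
Here $\Lambda=T^2-I=\diag(t_1,\dots,t_d)$ has distinct positive integers on its diagonal. The matrix $\Lambda'$ is $\Lambda$ for $\Pi_1$ and $T^2$ for $\Pi_2$.

By \eqref{eq:a}, $(u,w)=0$ forces $v=0$. Therefore $\mathcal S$ is a graph,
\[
\mathcal S=\{(u,\,Zu+v_0w,\,w):u\in\F^d,\ w\in\F\},
\]
and \eqref{eq:a} gives $\|Z\|_2^2\le(1+\eta)/(1-\eta)\le1+4\eta$ and $v_0=O^*(1)$.

Put $p_{ij}=|Z_{ij}|^2$. All row and column sums of $(p_{ij})$ are at most $1+4\eta$. Inequality \eqref{eq:b}, with $u$ the $j$-th unit vector and $w=0$, gives
\begin{equation}\label{eq:col}
\sum_it_ip_{ij}\ge t_j-4\eta .
\end{equation}
Consequently
\[
\sum_{i,j}(t_i-t_j)^2p_{ij}\le2(1+4\eta)\sum_jt_j^2-2\sum_jt_j(t_j-4\eta)=O^*(\eta).
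\]
So $p_{ij}=O^*(\eta)$ for $i\ne j$, and then $p_{jj}=1+O^*(\eta)$ by \eqref{eq:col}. Thus $Z=\Theta+O^*(\eta^{1/2})$, where $\Theta=\diag(\theta)$ for a unimodular $\theta$.

Next apply \eqref{eq:b} with $\|u\|=1$ and $w=\eta^{1/4}$. Since $\Theta^*\Lambda\Theta=\Lambda$, we obtain
\[
-2\eta^{1/4}\operatorname{Re}(u^*\Theta^*\Lambda v_0)\le O^*(\eta^{1/2}).
\]
As the unit vector $u$ is arbitrary, $v_0=O^*(\eta^{1/4})$.

It follows that $\mathcal S$ contains a vector $(e,\theta,1)+O^*(\eta^{1/4})$. At this vector, \eqref{eq:c} and \eqref{eq:Gamma} give
\[
\omega^2\le\Gamma(e,\theta,1)+O^*(\eta^{1/4})=\omega^2-\|L\theta-b\|^2+O^*(\eta^{1/4}).
\]
For a sufficiently large absolute constant $c$ we get $\|L\theta-b\|\le\frac18$, and the instance is satisfiable by \eqref{eq:gap}.

The construction takes polynomial time, and $n^{-c}\le1/K$ because $n\ge d$. This proves (ii).
\end{proof}

\begin{remark}
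Consider the best spectral norm approximation of a block triangular matrix by a block triangular matrix of rank at most $r$. With two diagonal blocks it is solved by Theorem~\ref{thm:block}, taking $M_{22}=0$. With three diagonal blocks, Theorem~\ref{thm:dich}(ii) rules out a fully polynomial time approximation scheme for the distance unless $\mathrm P=\mathrm{NP}$.
\end{remark}

\section{Low rank approximation for a dual quaternion matrix triplet}\label{sec:dual}

We return to \eqref{eq:P}, and first determine which infinitesimal matrices have the form $\bs{AXC}$. It is convenient to work over $\mathcal D_k=\F[\epsilon]/(\epsilon^k)$, with $\epsilon$ central. The rank of a matrix over $\mathcal D_k$ is defined as the least inner dimension of a factorization. For $\F=\mathbb Q$ and $k=2$ this is the usual rank over $\DQ$, by Lemma~\ref{lem:rank}(i). The splitting into rank one terms in the next proof is the finite-dimensional case of a known property of nest algebras \cite{Erdos}.

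\begin{lemma}\label{lem:lift}
Let
\[
\bs A=\diag(I_{m_1},\epsilon I_{m_2},\dots,\epsilon^{k-1}I_{m_k}),\qquad
\bs C=\diag(I_{n_1},\epsilon I_{n_2},\dots,\epsilon^{k-1}I_{n_k}),
\]
and let $Y$ be a conformally partitioned matrix over $\F$. There is an $\bs X$ over $\mathcal D_k$ with $\bs{AXC}=Y\epsilon^{k-1}$ and $\rank(\bs X)\le r$ if and only if $\rank(Y)\le r$ and $Y_{ij}=0$ for $i+j>k+1$.
\end{lemma}

\begin{proof}
Suppose that $\bs X$ exists. The $(i,j)$ block of $\bs{AXC}$ is $\bs X_{ij}\epsilon^{i+j-2}$, which vanishes for $i+j>k+1$. The columns of $Y\epsilon^{k-1}$ lie in a right $\mathcal D_k$-module $\mathcal M$ with $r$ generators. Multiplication by $\epsilon$ is an $\F$-linear map of the finite-dimensional space $\mathcal M$. Its cokernel has dimension at most $r$, and hence so does its kernel. This kernel contains the columns of $Y\epsilon^{k-1}$, so $\rank(Y)\le r$.

Conversely, let $Y\ne0$ have the stated zero blocks. Let $i$ be the index of its last nonzero block row, and choose a nonzero entry $y_{\alpha\beta}$ in that block row. Let $f$ be column $\beta$ of $Y$, and let $g$ be row $\alpha$ multiplied on the left by $y_{\alpha\beta}^{-1}$. Then $f$ is supported in the first $i$ blocks and $g$ in the first $k+1-i$ blocks. Hence $f\epsilon^{i-1}=\bs{Af}$ and $g\epsilon^{k-i}=\bs{gC}$ for some vectors $\bs f,\bs g$ over $\mathcal D_k$, so that $fg\epsilon^{k-1}=\bs A(\bs{fg})\bs C$. The matrix $Y-fg$ still has the stated zero blocks, and its rank is $\rank(Y)-1$. Induction completes the proof.
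\end{proof}

\begin{theorem}\label{thm:dual}
Let $\bs A\in\DQ^{m\times n}$, $\bs B\in\DQ^{n\times p}$ and $\bs C\in\DQ^{p\times q}$. Put $\bs N=\bs{ABC}$ and $a=\Arank(\bs N)$. Let $P$, $Q$, $P_A$, $P_C$ be the orthogonal projectors onto $\ker N_{st}^*$, $\ker N_{st}$, $\range(A_{st})$, $\range(C_{st}^*)$, and put $M=PN_{in}Q$. For every $r\ge0$ the following minimum is attained, and
\[
\min_{\rank(\bs X)\le r}\|\bs A(\bs B-\bs X)\bs C\|_2=
\begin{cases}
\sigma_{r+1}(\bs N),& r<a,\\[4pt]
\epsilon\,\displaystyle\max_{0\le s\le1}\sigma_{r-a+1}(M-sP_AMP_C),& r\ge a.
\end{cases}
\]
\end{theorem}

\begin{proof}
The proof has three steps.

Step 1. \emph{The appreciable singular values.} Take a DQSVD of $\bs N$. For $j\le a$ the matrix $\mathsf\Sigma_j$ is invertible, and
\[
\bs X_j=\bs{BC}\bs V_j\mathsf\Sigma_j^{-1}\bs U_j^*\bs{AB}
\]
satisfies $\rank(\bs X_j)\le j$ and $\bs A\bs X_j\bs C=\bs U_j\mathsf\Sigma_j\bs V_j^*$. For $r<a$, Lemma~\ref{lem:rank}(i) and (iii) show that $\bs X_r$ is optimal. From now on let $r\ge a$. By Lemma~\ref{lem:rank}(ii),
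\begin{equation}\label{eq:Xa}
\bs A(\bs B-\bs X_a)\bs C=M\epsilon .
\end{equation}

Step 2. \emph{Construction of a minimizer.} Absorb the invertible factors of the singular values into one side of the DQSVDs of $\bs A$ and $\bs C$, as in \cite[Lemma 5.1]{LMW}. This gives unitary $\hat{\bs U},\hat{\bs V}$ and nonsingular $\bs S,\bs T$ with
\[
\hat{\bs U}^*\bs{AS}=\diag(I,\epsilon I,0),\qquad\bs{TC}\hat{\bs V}=\diag(I,\epsilon I,0),
\]
where the zero blocks may be rectangular. The first block column of $\hat U_{st}$ spans $\range(A_{st})$, and that of $\hat V_{st}$ spans $\range(C_{st}^*)$. Let $\mathcal Y$ be the set of quaternion matrices $Y$ of the form
\begin{equation}\label{eq:Y}
\hat U_{st}^*Y\hat V_{st}=\begin{pmatrix}Y_{11}&Y_{12}&0\\Y_{21}&0&0\\0&0&0\end{pmatrix}.
\end{equation}
By Lemma~\ref{lem:lift} with $k=2$, the equation $\bs{AXC}=Y\epsilon$ is solvable exactly when $Y\in\mathcal Y$, and it then has a solution with $\rank(\bs X)\le\rank(Y)$. In particular $M\in\mathcal Y$, by \eqref{eq:Xa}.

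In the coordinates \eqref{eq:Y}, subtracting $sP_AMP_C$ from $M$ multiplies $M_{11}$ by $\gamma=1-s$. Apply Theorem~\ref{thm:block} to the leading $2\times2$ blocks. Since $M_{22}=0$, the supremum there is a maximum over $0\le\gamma\le1$. Hence
\begin{equation}\label{eq:kappa}
\begin{split}
\kappa&:=\max_{0\le s\le1}\sigma_{r-a+1}(M-sP_AMP_C)\\
&\phantom{:}=\min\{\|E\|_2:E\in\mathcal Y,\ \rank(M-E)\le r-a\}.
\end{split}
\end{equation}
Let $E$ attain this minimum, and choose $\bs X'$ of rank at most $r-a$ with $\bs A\bs X'\bs C=(M-E)\epsilon$. Then $\bs X=\bs X_a+\bs X'$ has rank at most $r$, and $\bs A(\bs B-\bs X)\bs C=E\epsilon$ has norm $\kappa\epsilon$.

Step 3. \emph{Optimality.} Let $\bs X$ be any matrix of rank at most $r$. If $\bs A(\bs B-\bs X)\bs C$ is appreciable, its norm exceeds $\kappa\epsilon$. Otherwise it equals $E\epsilon$ with $E\in\mathcal Y$. Lemma~\ref{lem:rank}, applied to $\bs{AXC}=\bs N-E\epsilon$, gives
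\[
r\ge\rank(\bs{AXC})=a+\rank(M-PEQ).
\]
We have $\range(N_{st})\subseteq\range(A_{st})$ and $\range(N_{st}^*)\subseteq\range(C_{st}^*)$. So $\hat U_{st}^*P\hat U_{st}$ and $\hat V_{st}^*Q\hat V_{st}$ both have the form $\diag(\ast,I,I)$, and $PEQ\in\mathcal Y$. By \eqref{eq:kappa}, $\|E\|_2\ge\|PEQ\|_2\ge\kappa$.
\end{proof}

\begin{remark}
The value at $s=0$ is $\epsilon\,\sigma_{r-a+1}(M)=\sigma_{r+1}(\bs{ABC})$, which the PPSVD of \cite{LMW} yields. It is the true minimum if $\rank(\bs A)=\Arank(\bs A)$ or $\rank(\bs C)=\Arank(\bs C)$. In these cases the second block row or column of \eqref{eq:Y} is empty, and $M-sP_AMP_C$ is a product of $M$ and a contraction. In general it is only a lower bound. For rational data, one can decide in polynomial time whether $\kappa\le\tau$ by applying Remark~\ref{rem:poly} to $\tau^2I-M_s^*M_s$, where $M_s=M-sP_AMP_C$.
\end{remark}

The relation $\epsilon^2=0$ is essential for this tractability. Over $\mathcal D_k$, errors are compared first by their order in $\epsilon$. When $\bs{ABC}$ is a multiple of $\epsilon^{k-1}$, problem \eqref{eq:P} therefore asks for an error $E\epsilon^{k-1}$ with $\|E\|_2$ as small as possible.

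\begin{theorem}\label{thm:higher}
Fix $\F$ and $k\ge3$. For a triplet over $\mathcal D_k$ with rational coefficients such that $\bs{ABC}$ is a multiple of $\epsilon^{k-1}$, and for an integer $r\ge0$, let
\[
\kappa=\inf\{\|E\|_2:\ \bs A(\bs B-\bs X)\bs C=E\epsilon^{k-1},\ E\text{ over }\F,\ \rank(\bs X)\le r\}.
\]
It is NP-hard to distinguish $\kappa\le1$ from $\kappa>1+q^{-c}$, where $q$ is the number of columns of $\bs C$ and $c$ is the constant of Theorem~\ref{thm:dich}.
\end{theorem}

\begin{proof}
Take a block lower triangular instance from Theorem~\ref{thm:dich}(ii), and reverse the order of its block rows. This gives a $3\times3$ block matrix $M$ with $M_{ij}=0$ for $i+j>4$, and the admissible perturbations have the same zero blocks. Put
\[
\bs A=\diag(I,\epsilon I,\epsilon^2I),\qquad\bs C=\epsilon^{k-3}\diag(I,\epsilon I,\epsilon^2I).
\]
Let $\bs B_{ij}=M_{ij}\epsilon^{4-i-j}$ for $i+j\le4$, and let the other blocks of $\bs B$ vanish. Then $\bs{ABC}=M\epsilon^{k-1}$. Apply Lemma~\ref{lem:lift}, with the unused blocks empty, to $Y=M-E$. It shows that $E$ is feasible exactly when $E_{ij}=0$ for $i+j>4$ and $\rank(M-E)\le r$. So $\kappa$ equals the distance in Theorem~\ref{thm:dich}(ii).
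\end{proof}

\section{Two worked examples}\label{sec:ex}

The first example shows that the singular values of $\bs{ABC}$ can underestimate the minimum by an arbitrarily large factor. The second shows that interior values of the parameter are needed.

\begin{example}\label{ex:one}
Solve \eqref{eq:P} for $r=1$ and
\[
\bs A=\bs C=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad
\bs B=\begin{pmatrix}h\epsilon&\mathbf i\\ \mathbf j&0\end{pmatrix},\qquad h>0 .
\]
\end{example}

\noindent{\bf Solution.} Here $a=0$ and $\bs{ABC}=M\epsilon$ with $M=\left(\begin{smallmatrix}h&\mathbf i\\ \mathbf j&0\end{smallmatrix}\right)$. With $\gamma=1-s$,
\[
\sigma_2(M-sP_AMP_C)=\sqrt{1+\gamma^2h^2/4}-\gamma h/2 .
\]
The maximum is $1$, attained at $\gamma=0$. By Theorem~\ref{thm:dual}, the least error in the spectral norm is $\epsilon$, whereas $\sigma_2(\bs{ABC})<\epsilon/h$. A minimizer is $\bs X=\left(\begin{smallmatrix}h\epsilon&\mathbf i\\0&0\end{smallmatrix}\right)$.

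The error of this $\bs X$ has the single nonzero entry $\mathbf j\epsilon$. Since the Frobenius norm dominates the spectral norm, the least Frobenius error is $\epsilon$ as well. The triplet $(I,\bs{ABC},I)$ has the same product and least error $\sigma_2(\bs{ABC})$. So the product does not determine the minimum in either norm.

\begin{example}
Solve \eqref{eq:P} in the spectral norm for $r=2$ and
\[
\bs A=\bs C=\diag(1,1,\epsilon),\qquad
\bs B=\begin{pmatrix}3\epsilon&0&1\\0&\epsilon&0\\1&0&0\end{pmatrix}.
\]
\end{example}

\noindent{\bf Solution.} Again $a=0$. With $\gamma=1-s$, the function to be maximized is
\[
\sigma_3\begin{pmatrix}3\gamma&0&1\\0&\gamma&0\\1&0&0\end{pmatrix}
=\min\Bigl\{\gamma,\ \sqrt{1+9\gamma^2/4}-3\gamma/2\Bigr\}.
\]
Its values at the endpoints are $0$ and $(\sqrt{13}-3)/2\approx0.303$. Its maximum is $\frac12$, attained at $\gamma=\frac12$. The least error is therefore $\epsilon/2$. It is attained by
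\[
\bs X=\begin{pmatrix}3\epsilon&0&\frac34\\[2pt]0&\epsilon&\frac{\sqrt3}4\\[2pt]\frac34&-\frac{\sqrt3}4&0\end{pmatrix},\qquad
\bs A(\bs B-\bs X)\bs C=\frac\epsilon4\begin{pmatrix}0&0&1\\0&0&-\sqrt3\\1&\sqrt3&0\end{pmatrix}.
\]
Indeed, the error has norm $\epsilon/2$, and $\rank(\bs X)\le2$ because $\bs X(1,\sqrt3,-4\epsilon)^T=0$.

\section{Conclusions}\label{sec:con}

We have classified the fixed block patterns for rank reduction in the spectral norm over the reals, the complex numbers and the quaternions. A pattern with at most two distinct nonzero rows and at most two distinct nonzero columns has an exact one-parameter formula, and every other pattern is NP-hard. Dual quaternion triplets fall in the first class, which gives the solution of \eqref{eq:P} in the spectral norm for all triplets and all ranks. With $\epsilon^k=0$ and $k\ge3$, the same problem is NP-hard.

We have not solved the Frobenius norm version of \eqref{eq:P}; Example~\ref{ex:one} shows only that the SVD of the product does not suffice for it. Our proofs construct minimizers, but a numerically stable algorithm for computing them remains to be developed.

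\end{document}
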